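\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf On the Regulation Error Needed to Share Unit-demand Resources Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of $n$ agents with private costs repeatedly shares a fixed number of indivisible resources. Average allocations should converge to the social optimum, and total demand should equal capacity at every step. Schemes in which agents randomize afresh at every step miss capacity by order $\sqrt n$ per step. We determine how much error is necessary when agents reveal information only through their demands. Assume smooth, strongly convex costs and a uniformly interior optimum. Among protocols that converge at a polynomial rate, the minimax expected sum of absolute errors over $T$ steps has order $n\ln(1+\ln T/\sqrt n)$, for every $T$ beyond a threshold polylogarithmic in $n$. This is of order $\sqrt n\ln T$ up to $T=e^{\sqrt n}$, and it grows like $\ln\ln T$ for fixed $n$. The lower bound holds even if every individual demand is observed. The upper bound is attained by anonymous agents who hear only the aggregate error. Their averages converge at rate $1/T$ up to logarithms, and almost surely they exceed capacity only finitely often. For large $n$, the results also cover restricted bundles, such as at most one charger per car.
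\end{abstract}

\section{Introduction}
An operator who shares parking spaces or charging points among many users has three aims. The resource should be filled but not overloaded, each user's long-run share should be predictable, and the shares should minimize the social cost. Fioravanti et al.\ \cite{Fioravanti} formulate these aims for ensembles driven by a broadcast signal, and show that integral control can destroy predictability. Alam, Shorten, Wirth and Yu \cite{Alam}, building on \cite{Griggs}, pursue them for several unit-demand resources. In their scheme an integrator adjusts a price-like signal, and each agent tosses a coin whose bias depends on that signal and on its own average allocation. Their convergence analysis holds the signal constant, and they leave the rate of convergence open. They also note two practical defects: demand overshoots capacity, and one car may receive two chargers. Related algorithms and convergence results appear in \cite{Prosumer,AlamShukla}.

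The overshoot comes from the coin tosses. When $n$ agents randomize independently, with probabilities bounded away from $0$ and $1$, their total fluctuates by order $\sqrt n$. An integrator can cancel the \emph{signed} errors over time, but an empty charging point tomorrow does not serve a car turned away today. The \emph{absolute} errors add up to at least order $\sqrt n\,T$ in $T$ steps. Independent randomization is also the basis of much work on the broadcast control of loads \cite{Turitsyn,Meyn,Chen}.

A planner who knows the optimal shares has no such difficulty. For one resource, chairman assignment \cite{Tijdeman} and proportionate-fair scheduling \cite{Baruah} meet capacity exactly and approximate each share to within $O(1/T)$. Coordination complexity \cite{Cummings} measures how much a fully informed planner must broadcast. In the setting of \cite{Alam}, however, the costs are private and the operator measures only demand. We ask how much regulation error this forces.

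We answer the question up to constant factors, for smooth, strongly convex costs whose optimum stays a fixed distance from the boundary. The answer is
\begin{equation}\label{eq:Phi}
\Phi(n,T)\triangleq n\ln\Big(1+\frac{\ln T}{\sqrt n}\Big).
\end{equation}
First, every protocol whose averages converge at a polynomial rate has worst-case expected total error at least of order $\Phi(n,T)$, after an initial period. Moreover, no protocol can guarantee both convergence and eventually exact regulation (Theorem~\ref{t:lower}). Second, anonymous agents who hear only the aggregate error can attain $O(\Phi(n,T))$ for all $T$ at once. Their expected distance from the optimum is $O(\ln n\ln T/T)$, and almost surely they respect capacity from some time on (Theorem~\ref{t:upper}). Thus feasibility after a transient, predictability and optimality in the sense of \cite{Fioravanti} hold together. The total error over $T$ steps is of no larger order than the error that coin tossing incurs in $\ln T$ steps. The upper bound holds for every $n\ge2$ when all bundles are allowed, as in \cite{Alam}, and for large $n$ when bundles are restricted. Corollary~\ref{c:minimax} gives the minimax statement.

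Several ingredients are borrowed. The lower bound uses the rectangle property of communication protocols \cite{KN}, and is in the spirit of data-rate theorems \cite{Nair}. The protocol keeps the integrator of \cite{Alam,Griggs} but changes the agents' response. It magnifies a shrinking residual, as in feedback coding \cite{SK} and zooming quantizers \cite{BL}. Agents remember actions that fitted together, as in \cite{Cigler}. Over very long horizons they signal by deliberate deviations, as in multiplayer bandits \cite{Boursier}, using pulse positions \cite{Verdu}. To our knowledge, the law \eqref{eq:Phi} and both of its bounds are new.

\section{Preliminaries}
There are $n\ge2$ agents and $m$ resources, with integer capacities $C=(C^1,\ldots,C^m)$. Put $\theta\triangleq C/n$. A \emph{menu} $\A\subseteq\{0,1\}^m$ lists the allowed bundles. It contains $0$ and the unit vectors $\mathbf e_1,\ldots,\mathbf e_m$. The model of \cite{Alam} has $\A=\{0,1\}^m$. Let $P$ be the convex hull of $\A$, let $|\cdot|$ be the Euclidean norm, and let $P_r$ be the convex set of points whose closed $r$-ball lies in $P$.

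At step $k=1,2,\ldots$, agent $i$ demands, or \emph{plays}, a bundle $\xi_i(k)\in\A$. Its average allocation, the regulation error and the total error are
\begin{gather*}
y_i(k)\triangleq\frac1k\sum_{\ell=1}^k\xi_i(\ell),\qquad
z(k)\triangleq\sum_{i=1}^n\xi_i(k)-C,\\
W(T)\triangleq\sum_{k=1}^T\|z(k)\|_1 .
\end{gather*}
Agent $i$ has a private cost $g_i:P\to\R$. The social optimum $y^*$ solves
\begin{equation}\label{eq:opt}
\min_{y_1,\ldots,y_n\in P}\ \sum_{i=1}^n g_i(y_i)\quad\text{subject to}\quad\sum_{i=1}^n y_i=C .
\end{equation}
Fix $\kappa\ge2$ and $a\in(0,1/4]$.

\begin{definition}[Regular profile]
The profile $g=(g_1,\ldots,g_n)$ is \emph{regular} if, for every $i$,
\begin{enumerate}
\item[(i)] $g_i$ is twice continuously differentiable, its partial derivatives lie in $[-\kappa,\kappa]$, and its Hessian is $\kappa$-Lipschitz with eigenvalues in $[1/\kappa,\kappa]$;
\item[(ii)] $y_i^*\in P_a$.
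\end{enumerate}
\end{definition}

Condition (i) is stronger than the strict convexity used in \cite{Alam}. A margin as in (ii) also follows from the admissibility condition of that paper. Note that (ii) implies $\theta\in P_a$.

\begin{definition}[Protocol]
In a \emph{protocol}, $\xi_i(k)$ is a measurable function of $g_i$, a private random seed $\omega_i$, a public seed $\omega_0$, and the past demands of all agents. The seeds are independent. The function may depend on $i$, $k$ and the public data $n,\A,C,\kappa,a$. The protocol is \emph{aggregate} if the function does not depend on $i$ or $\omega_0$, and uses the other agents' demands only through $z(1),\ldots,z(k-1)$.
\end{definition}

The general definition covers a control unit that observes every demand and sends arbitrary individual messages. In an aggregate protocol, the control unit only measures and broadcasts $z(k)$. In both cases, agents have no channel other than their demands. The \emph{accuracy} of a protocol is
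\[
\varepsilon(k)\triangleq\sup_g\ \frac1n\sum_{i=1}^n\E|y_i(k)-y_i^*| .
\]
Suprema over $g$ always range over regular profiles. The letter $K$ denotes constants that depend only on $(m,\kappa,a)$ and may change from line to line.

\subsection{Optimality conditions}
Since the optimum is interior, the gradients $\nabla g_i(y_i^*)$ share a common value $\Omega^*\in\mathcal B\triangleq[-\kappa,\kappa]^m$. For a price $\Omega\in\R^m$, define
\[
d_i(\Omega)\triangleq\arg\min_{y\in P}\{g_i(y)-\Omega\cdot y\},\qquad D\triangleq\frac1n\sum_i d_i .
\]
By strong convexity, $d_i$ is monotone and $\kappa$-Lipschitz. Also $d_i(\Omega^*)=y_i^*$. Put
\[
\alpha\triangleq\frac{a}{4\kappa^2\sqrt m},\qquad \tau\triangleq\frac{\alpha}{\kappa^3},\qquad \rho\triangleq\sqrt{1-\alpha^2/\kappa^4}.
\]
To \emph{update the price with $Y$} means to apply the integrator
\begin{equation}\label{eq:int}
\Omega^+=\Pi_{\mathcal B}(\Omega-\tau Y),
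\end{equation}
where $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$.

\begin{lemma}[Price update]\label{l:price}
If $\Omega\in\mathcal B$ and $Y=D(\Omega)-\theta+\zeta$, then
$|\Omega^+-\Omega^*|\le\rho|\Omega-\Omega^*|+\tau|\zeta|$.
\end{lemma}
\begin{proof}
Let $h=\Omega-\Omega^*$ and $\tilde y_i=d_i(\Omega^*+\alpha h)$. Since $|h|\le2\kappa\sqrt m$, we have $|\tilde y_i-y_i^*|\le a/2$, so $\tilde y_i$ is interior. Hence $\alpha h=H_i(\tilde y_i-y_i^*)$, where $H_i$ is an average of Hessians of $g_i$. By monotonicity,
\[
h\cdot(d_i(\Omega)-y_i^*)\ge h\cdot(\tilde y_i-y_i^*)\ge\alpha|h|^2/\kappa .
\]
Together with $|D(\Omega)-\theta|\le\kappa|h|$, this gives
\[
|h-\tau(D(\Omega)-\theta)|^2\le(1-2\tau\alpha/\kappa+\tau^2\kappa^2)|h|^2=\rho^2|h|^2 .
\]
The projection is nonexpansive and fixes $\Omega^*$.
\end{proof}

\section{Regulation error incurred by every protocol}\label{s:lower}
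An accurate average allocation reveals the agent's optimal share, so the demands must carry information. Given the past, the demands are independent, so their unpredictable parts cannot be made to cancel. The next lemma quantifies this. Entropies are in nats, and $H_2$ is the binary entropy function.

\begin{lemma}[Entropy and error]\label{l:entropy}
Let $S$ be a sum of independent Bernoulli variables with parameters $p_1,\ldots,p_n$. Let $c\in\R$, $v=\sum_ip_i(1-p_i)$ and $w=\E|S-c|$. Then
\begin{equation}\label{eq:anti}
w\ge\frac{v}{\sqrt{1+6v}},\qquad \Prob(S\ne c)\ge\frac{v}{1+6v},
\end{equation}
and, for every $\Lambda\ge\sqrt n$,
\begin{equation}\label{eq:ent}
\sum_iH_2(p_i)\le6\Lambda w+ne^{-\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $v>0$. Let $Z=S-S'$, with $S'$ an independent copy of $S$. Then $\E Z^2=2v$ and $\E Z^4\le2v(1+6v)$. The H\"older and Cauchy--Schwarz inequalities give
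\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}},\qquad \Prob(Z\ne0)\ge\frac{(\E Z^2)^2}{\E Z^4}.
\]
As $\E|Z|\le2w$ and $\Prob(Z\ne0)\le2\Prob(S\ne c)$, we obtain \eqref{eq:anti}.

Suppose $v\ge1$, so that $w\ge\sqrt{v/7}$. The inequality $\ln(1/p)\le(1-p)/\sqrt p$ gives $H_2(p)\le\sqrt{2p(1-p)}$. Hence $\sum_iH_2(p_i)\le\sqrt{2nv}\le\sqrt{14n}\,w$.

Suppose $v<1$, so that $w\ge v/\sqrt7$. With $q=\min\{p,1-p\}\le2p(1-p)$, Gibbs' inequality gives $H_2(p)\le\Lambda q+\ln(1+e^{-\Lambda})$. Hence $\sum_iH_2(p_i)\le2\sqrt7\Lambda w+ne^{-\Lambda}$.
\end{proof}

The first inequality in \eqref{eq:anti} also proves the $\sqrt n\,T$ bound for coin tossing stated in the introduction.

\begin{theorem}[Necessary regulation error]\label{t:lower}
Let $n\ge2$ and $\theta\in P_{2a}$. Every protocol has the following properties.
\begin{enumerate}
\item[(i)] For every $T\ge1$,
\[
\sup_g\E W(T)\ge\frac{(n-1)\ln\frac{a}{11\varepsilon(T)}-m}{6(\sqrt n+2\ln T)} .
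\]
\item[(ii)] Suppose $\varepsilon(k)\le Gk^{-\beta}$ for all $k$, where $G\ge1$ and $\beta>0$. Put $k_0=(11e^mG/a)^{2/\beta}$ and $\lambda=\max\{\sqrt n,\ln k_0\}$. Then, for every $T\ge k_0$,
\[
\sup_g\E W(T)\ge\frac{\beta n}{144}\ln\Big(1+\frac{\ln T}{\lambda}\Big).
\]
\item[(iii)] For some regular profile, the event that $y(k)\to y^*$ and $z(k)=0$ for all large $k$ has probability zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u_1,\ldots,u_n$ be uniform on $[-a/2,a/2]$, independent of each other and of the seeds. Set
\[
g_i(y)=\tfrac12|y-\theta-u_i\mathbf e_1|^2+\textstyle\sum_jy^j .
\]
Then $y_i^*=\theta+(u_i-\bar u)\mathbf e_1$, where $\bar u$ is the mean of the $u_i$. The profile is regular, and the costs are increasing, as in \cite{Alam}. In this proof, expectations include the average over $u$. Put $w_k=\E\|z(k)\|_1$, and let $\F_k$ be generated by $\omega_0$ and the demands up to step $k$.

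Fix $\omega_0$ and a history of demands. That history occurs exactly when each agent, shown each of its prefixes, plays the bundle prescribed for it. This is an intersection of $n$ events, the $i$th of which depends only on $(u_i,\omega_i)$. Hence $\xi_1(k),\ldots,\xi_n(k)$ are independent given $\F_{k-1}$.

Let $\mathcal H_T$ be the entropy of all demands up to step $T$, given $\omega_0$. Take any $\lambda\ge\sqrt n$ and put $\Lambda_k=\lambda+2\ln k$. Use the chain rule and subadditivity of entropy, and apply \eqref{eq:ent} conditionally on $\F_{k-1}$ to each resource. Since $ne^{-\sqrt n}\sum_kk^{-2}\le4e^{-2}\pi^2/6<1$, we get
\begin{equation}\label{eq:Hup}
\mathcal H_T\le6F_T+m,\qquad F_T\triangleq\sum_{k=1}^T\Lambda_kw_k .
\end{equation}

For a bound in the other direction, let $\varepsilon_i=\E|y_i(T)-y_i^*|$, and number the agents so that $\varepsilon_n$ is smallest. The $\F_T$-measurable variable $y_i^1(T)-y_n^1(T)$ estimates $u_i-u_n$ with mean absolute error at most $\varepsilon_i+\varepsilon_n$. The average of these bounds over $i<n$ is at most $2\varepsilon(T)$. A real variable $X$ has differential entropy $\mathsf h(X)\le\ln(2e\,\E|X|)$ \cite{CT}. The change of variables from $u$ to $(u_1-u_n,\ldots,u_{n-1}-u_n,u_n)$ preserves volume. Subadditivity and Jensen's inequality therefore give
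\[
\mathsf h(u\mid\F_T)\le\ln a+(n-1)\ln(4e\,\varepsilon(T)).
\]
The entropy $\mathcal H_T$ is at least the mutual information $\mathsf h(u)-\mathsf h(u\mid\F_T)$, and $\mathsf h(u)=n\ln a$. With \eqref{eq:Hup} and $4e<11$, this yields
\begin{equation}\label{eq:key}
6F_T\ge(n-1)\ln\frac{a}{11\varepsilon(T)}-m .
\end{equation}
Taking $\lambda=\sqrt n$ and using $F_T\le\Lambda_T\E W(T)$ proves (i).

For (ii), take $\lambda$ as stated and put $c_0=\beta n/24$. For $k\ge k_0$ we have $\ln\frac a{11\varepsilon(k)}\ge\frac\beta2\ln k+m$. So \eqref{eq:key} gives $F_k\ge c_0\ln k$. Summation by parts gives
\[
\E W(T)=\frac{F_T}{\Lambda_T}+\sum_{k<T}\frac{F_k}{\Lambda_k}\Big(1-\frac{\Lambda_k}{\Lambda_{k+1}}\Big).
\]
If $\ln T\le\lambda$, the first term is at least $c_0\ln T/(3\lambda)$, which suffices. Otherwise $T\ge k_1\triangleq\lceil e^\lambda\rceil$. We have $\Lambda_{k_1}\le4\lambda$, and $F_k/\Lambda_k\ge c_0/3$ for $k\ge k_1$. Since $1-1/x\ge\frac12\ln x$ on $[1,2]$,
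\[
\E W(T)\ge\frac{c_0}3+\frac{c_0}6\ln\frac{\Lambda_T}{4\lambda}\ge\frac{c_0}6\ln\frac{\Lambda_T}{\lambda}.
\]
This proves (ii).

For (iii), let $v^j(k)$ be the variance of $z^j(k)$ given $\F_{k-1}$. Consider the event that $z(k)=0$ eventually. On it, the conditional Borel--Cantelli lemma and \eqref{eq:anti} give $\sum_{k,j}v^j(k)<\infty$ almost surely. Call step $k$ \emph{surprising} if some $\xi_i^j(k)$ differs from its more likely value given $\F_{k-1}$, with ties resolved as $0$. This has conditional probability at most $2\sum_jv^j(k)$. So on the same event, almost surely only finitely many steps are surprising.

Given $\omega_0$, a demand sequence with finitely many surprising steps is determined by a finite prefix. There are countably many such sequences, and so countably many possible limits of $y(k)$. But $y^*$ is independent of $\omega_0$ and its law has no atoms. The event in (iii) thus has probability zero, and by Fubini's theorem the same holds for almost every fixed $u$.
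\end{proof}

\section{Allocating unit-demand resources through stored schedules}\label{s:alg}
For $T\le e^{\sqrt n}$, Theorem~\ref{t:lower} charges order $\sqrt n$ for each binary digit of accuracy. We now construct a protocol that pays no more. For each digit, the agents negotiate one short schedule that meets capacity exactly, and each agent stores its own part. At all other times they replay stored schedules.

Put $\gamma\triangleq a/(32m^2)$ and $\delta\triangleq\gamma/(4\kappa)$. Choose positive integers $R$ and $Q$, depending only on $(m,\kappa,a)$, with
\begin{gather}
\rho^R\le\frac{\delta}{4\kappa\sqrt m}\le\frac16,\label{eq:R}\\
\eta\triangleq\frac{\sqrt m\,(2^m+2m)}{Q}\le\min\Big\{\frac a{32},\frac{(1-\rho)\delta}{2\tau}\Big\}.\label{eq:Q}
\end{gather}
Choose $n_0$ so that $mQ(n^{-2}+4e^{-\gamma^2n/8})\le1/2$ for all $n\ge n_0$.

\begin{assumption}\label{as:n}
Either $n\ge n_0$, or $\A=\{0,1\}^m$.
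\end{assumption}

\subsection{Negotiating an exact schedule}
A \emph{frame} is a sequence $x=(x(1),\ldots,x(Q))\in\A^Q$. Its entries are called slots, its mean is written $\bar x$, and playing it takes $Q$ steps. A family of frames $(x_i)_{i\le n}$ is \emph{exact} if $\sum_ix_i(q)=C$ for every $q$.

Agents draw frames by systematic sampling \cite{Madow}. Take a distribution on at most $2^m+2m$ labels, each carrying a bundle, with mean bundle $p$. Partition $[0,1)$ into intervals whose lengths are the probabilities. Draw one uniform $U$, and give slot $q$ the label of the interval containing $U+q/Q$ modulo $1$. Each slot has the given distribution, and each label's frequency is within $1/Q$ of its probability. Hence
\begin{equation}\label{eq:draw}
\E x(q)=p,\qquad|\bar x-p|\le\eta .
\end{equation}
Using the bundles themselves as labels, an agent can draw such a frame for any $p\in P$.

\begin{lemma}[Negotiation]\label{l:neg}
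Let Assumption~\ref{as:n} hold. Suppose that agent $i$ privately holds $p_i\in P_{a/2}$, and that $|\sum_ip_i-C|\le\gamma n/4$. There is a procedure \textsc{Negotiate}, using only aggregate feedback, that almost surely ends with an exact family satisfying $|\bar x_i-p_i|\le a/8$ for all $i$. Its expected duration is at most $K\ln n$. Its expected total error is at most $K(\sqrt n+|\sum_ip_i-C|)$.
\end{lemma}
\begin{proof}
First let $n\ge n_0$. For each resource $j$, introduce two \emph{reserve} labels of probability $\gamma$ each. The label $(j,\mathrm{on})$ carries $\mathbf e_j$, and $(j,\mathrm{off})$ carries $0$. Agent $i$ spreads the remaining probability over $\A$, with conditional mean
\[
p_i'=(p_i-\gamma\mathbf 1)/(1-2m\gamma).
\]
This is possible because $|p_i'-p_i|\le4m^{3/2}\gamma\le a/2$. The overall mean is $p_i$.

In one \emph{attempt}, each agent draws a frame and plays it $L+1$ times, where $L=\lceil64\gamma^{-1}\ln n\rceil$. Between plays, the frames are adjusted as follows. Let $z$ be the error just observed for resource $j$ in slot $q$. If $z>0$, each agent with label $(j,\mathrm{on})$ in that slot switches to $(j,\mathrm{off})$, independently with probability $|z|/(2n)$. If $z<0$, the same is done with on and off exchanged. The attempt succeeds if its last play is exact, which all agents can see. Independent attempts are made until one succeeds.

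Only reserve slots change, each by at most a unit vector. So every outcome satisfies
\[
|\bar x_i-p_i|\le\eta+2m(\gamma+1/Q)\le2\eta+a/16\le a/8 .
\]

Fix a pair $(q,j)$, and let $z_0,\ldots,z_L$ be its errors during an attempt. Call the initial draw \emph{good} if, for every pair $(q,j)$, we have $|z_0|\le\gamma n/2$ and each of the two reserve labels is held by at least $3\gamma n/4$ agents. By Hoeffding's inequality, the draw is bad with probability at most $4mQe^{-\gamma^2n/8}$.

At play $\ell$, the number of labels $(j,\mathrm{on})$ in slot $q$ has changed by $z_\ell-z_0$, and the number of labels $(j,\mathrm{off})$ by the opposite amount. After a good draw, therefore, whenever $z_\ell\ne0$ the number $N$ of agents eligible to switch is at least $\gamma n/4$. Put $f=N/(2n)\in[\gamma/8,1/2]$. The number that switch is binomial with mean $f|z_\ell|$. Since $z_\ell$ is an integer,
\begin{align*}
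\E[z_{\ell+1}^2\mid\text{past}]&\le(1-f)^2z_\ell^2+f|z_\ell|\\
&\le(1-f(1-f))z_\ell^2\le(1-\gamma/16)z_\ell^2 .
\end{align*}
An error of zero stays zero. Given a good draw, it follows that $\sum_\ell\E|z_\ell|\le K|z_0|$ and $\Prob(z_L\ne0)\le n^2\cdot n^{-4}$.

By the choice of $n_0$, an attempt succeeds with probability at least $1/2$. Also $\E|z_0|\le\sqrt n+|\sum_ip_i-C|$. Bad draws contribute at most $Kn(L+1)e^{-\gamma^2n/8}\le K$ to the expected error of an attempt. Wald's identity now gives both bounds.

Now let $n<n_0$ and $\A=\{0,1\}^m$. The points $\tilde p_i=p_i-\frac1n(\sum_up_u-C)$ lie in $P$ and sum to $C$. For each $j$, round the numbers $Q\tilde p_i^j$ up or down to integers with sum $QC^j$. Lay runs of these lengths end to end around a cycle of $Q$ slots, as in \cite{McNaughton}. This gives an exact family with $|\bar x_i-p_i|\le\gamma/4+\sqrt m/Q\le a/8$.

In this case, an attempt consists of each agent playing one frame, chosen uniformly among those with mean within $a/8$ of $p_i$. It succeeds with probability at least $2^{-mQn_0}$. The expected duration and error are therefore at most $K$.
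\end{proof}

\subsection{Storing and replaying schedules}
Put $M_s\triangleq2^{s+1}-1$. A \emph{table of depth $s$} is a list of exact families $x^0,\ldots,x^s$, with every $\bar x_i^t\ne0$, such that for every $i$
\begin{equation}\label{eq:table}
|A_i^s-M_sy_i^*|\le\frac a6,\qquad A_i^s\triangleq\sum_{t=0}^s2^{s-t}\bar x_i^t .
\end{equation}
The empty list is a table of depth $-1$, with $A_i^{-1}=0$.

Let $\nu(b)$ be the exponent of the largest power of $2$ dividing $b$. To \emph{replay block $b$} means that each agent $i$ plays $x_i^{\nu(b)}$. Replaying causes no regulation error.

\begin{lemma}[Replay]\label{l:replay}
For a table of depth $s\ge0$ and any $N\le M_s$,
\[
\Big|\sum_{b=1}^N(\bar x_i^{\nu(b)}-y_i^*)\Big|\le\sqrt m\,(s+1)+\frac a6 .
\]
\end{lemma}
\begin{proof}
All $b\le N$ have $\nu(b)\le s$. The number with $\nu(b)=t$ is within $1$ of $N2^{-t-1}$. So the sum is within $\sqrt m(s+1)$ of $N2^{-s-1}(A_i^s-M_sy_i^*)$.
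\end{proof}

\begin{lemma}[Extension]\label{l:ext}
Take a table of depth $s-1$ and points $\hat y_i$ with $M_s|\hat y_i-y_i^*|\le a/24$. Put $p_i=M_s\hat y_i-2A_i^{s-1}$. Then $p_i\in P_{a/2}$ and
\begin{equation}\label{eq:sum}
\textstyle\sum_ip_i-C=M_s\big(\sum_i\hat y_i-C\big).
\end{equation}
Appending any exact family with $|\bar x_i^s-p_i|\le a/8$ gives a table of depth $s$.
\end{lemma}
\begin{proof}
Exactness gives $\sum_iA_i^{s-1}=M_{s-1}C$. Since $M_s=2M_{s-1}+1$, we obtain \eqref{eq:sum} and
\begin{align*}
p_i-y_i^*&=M_s(\hat y_i-y_i^*)-2(A_i^{s-1}-M_{s-1}y_i^*),\\
A_i^s-M_sy_i^*&=M_s(\hat y_i-y_i^*)+(\bar x_i^s-p_i).
\end{align*}
The first has norm at most $a/24+a/3<a/2$. The second has norm at most $a/24+a/8=a/6$. Finally, $\bar x_i^s$ is interior to $P$, so it is nonzero.
\end{proof}

\subsection{Closing the feedback loop}
In stage $s$ of Algorithm~\ref{alg:main}, agent $i$ uses the target
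\begin{equation}\label{eq:target}
p_i\triangleq M_sd_i(\Omega)-2A_i^{s-1},
\end{equation}
always evaluated at the current price. By \eqref{eq:sum}, the total of these targets magnifies the excess demand by $M_s$, while the sampling noise keeps the same size. The price depends only on the broadcast errors, so all agents hold the same value.

\begin{algorithm}
\caption{Algorithm of agent $i$}\label{alg:main}
Input: the error $z(k)$, broadcast after each step.\\
Initialization: $\Omega\leftarrow0$. Run \textsc{Negotiate} with target $\theta$, and let $\xi_i^\circ$ be the first bundle of the resulting frame.\\
\For{$\ell=0,\ldots,\lfloor\log_4n\rfloor$}{
Repeat $R$ times: with probability $4^\ell/n$ play a random bundle with mean $d_i(\Omega)$, and otherwise play $\xi_i^\circ$. Then update the price with $Y=4^{-\ell}z$, where $z$ is the error of this step.
}
\For{stage $s=0,1,2,\ldots$}{
(a) Repeat $R$ times: draw a frame for $p_i$ as in \eqref{eq:draw}, and play it. Then update the price with $Y$ equal to the sum of the $Q$ errors divided by $nQM_s$.\\
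(b) Run \textsc{Negotiate} with target $p_i$, and store the resulting frame as $x_i^s$.\\
(c) Replay blocks $2^s,\ldots,M_s$.
}
\end{algorithm}

\begin{theorem}[Logarithmic regulation error]\label{t:log}
Let the profile be regular and let Assumption~\ref{as:n} hold. Then Algorithm~\ref{alg:main} is well defined. After stage $s$, the agents hold a table of depth $s$, and $M_s|\Omega-\Omega^*|\le\delta$. For every $T\ge2$,
\begin{gather*}
\E W(T)\le K\sqrt n\ln T,\\
\E\max_i|y_i(T)-y_i^*|\le K\,\frac{\ln n\ln T}{T},
\end{gather*}
and the expected number of steps $k\le T$ outside replay blocks is at most $K\ln n\ln T$.
\end{theorem}
\begin{proof}
\emph{The initial loop.} The first negotiation is valid because $\theta\in P_a$, and it gives $\sum_i\xi_i^\circ=C$. So at level $\ell$, the error has conditional mean $4^\ell(D(\Omega)-\theta)$. The conditional variances of its coordinates sum to at most $m4^\ell$. The noise in Lemma~\ref{l:price} therefore satisfies $\E|\zeta|\le\sqrt m\,2^{-\ell}$.

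Let $V=2^\ell\E|\Omega-\Omega^*|$. Each update gives $V^+\le\rho V+\tau\sqrt m$, and passing to the next level doubles $V$. As $\rho^R\le1/6$, we have $V\le K$ throughout. Each step at level $\ell$ thus has expected error at most $K2^\ell$. Summing over levels, everything before stage $0$ has expected error at most $K\sqrt n$ and expected duration at most $K\ln n$. At its end, $\E|\Omega-\Omega^*|\le K/\sqrt n$.

\emph{Bounds along every path.} In stage $s$, write $\Delta=M_s|\Omega-\Omega^*|$. Provided that the targets lie in $P$, an update in (a) has $Y=D(\Omega)-\theta+\zeta$ with
\[
M_s\zeta=\frac1n\sum_i(\bar x_i-p_i).
\]
By \eqref{eq:draw}, the summands are conditionally independent, centered and bounded by $\eta$. Lemma~\ref{l:price} and \eqref{eq:Q} give
\begin{align}
\Delta^+&\le\rho\Delta+(1-\rho)\delta/2,\label{eq:sure}\\
\E\Delta^+&\le\rho\,\E\Delta+(1-\rho)\delta/(2\sqrt n).\label{eq:mean}
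\end{align}

In stage $0$, the targets are $d_i(\Omega)\in P$, and initially $\Delta\le2\kappa\sqrt m$. By \eqref{eq:R} and \eqref{eq:sure}, part (a) ends with $\Delta\le\delta$.

For $s\ge1$, assume that stage $s-1$ ended as claimed. Since $M_s\le3M_{s-1}$, stage $s$ starts with $\Delta\le3\delta$. While this bound holds, $M_s|d_i(\Omega)-y_i^*|\le3\kappa\delta\le a/24$. Then the targets lie in $P$ by Lemma~\ref{l:ext}, and \eqref{eq:sure} preserves the bound. Part (a) ends with $\Delta\le3\delta/6+\delta/2=\delta$.

In every stage, Lemma~\ref{l:ext} now gives $p_i\in P_{a/2}$ and $|\sum_ip_i-C|\le n\kappa\delta=\gamma n/4$. So Lemma~\ref{l:neg} applies in (b), and by Lemma~\ref{l:ext} its output extends the table. This completes the induction.

\emph{Regulation error.} By \eqref{eq:mean}, passing from the start of one stage to the start of the next multiplies $\E\Delta$ by at most $3\rho^R\le1/2$ and adds at most $3\delta/(2\sqrt n)$. Hence $\E\Delta\le K/\sqrt n$ before and after every update. By \eqref{eq:sum},
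\[
\textstyle\E|\sum_ip_i-C|\le n\kappa\,\E\Delta\le K\sqrt n .
\]
Sampling adds at most $K\sqrt n$ to the expected error of each step in (a). With Lemma~\ref{l:neg}, each stage has expected error at most $K\sqrt n$, and on average spends at most $K\ln n$ steps outside (c). Stage $s$ cannot start before step $2^s$, so only stages $s\le\log_2T$ matter. This gives the bounds on $W(T)$ and on the number of steps outside replay blocks.

\emph{Accuracy.} Split $\sum_{k\le T}(\xi_i(k)-y_i^*)$ into completed replay blocks, at most one partial block, and the other steps. By Lemma~\ref{l:replay}, the first two parts have norm at most $K\ln T$ for every $i$. Each other step contributes at most $\sqrt m$. Dividing by $T$ completes the proof.
\end{proof}

\begin{remark}[Rate, memory and communication]
The rate is optimal up to its logarithms. Indeed, $k(y_i^1(k)-y_i^{*1})$ changes by at least $a$ at each step, under any protocol. By step $T$, an agent has stored $O(\ln T)$ frames of constant size. The control unit sees only aggregate demand, as in \cite{Alam}, and can stay silent whenever $z(k)=0$.
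\end{remark}

\section{Allocating unit-demand resources over very long horizons}\label{s:long}
Algorithm~\ref{alg:main} matches the lower bound for $T\le e^{\sqrt n}$. Beyond that time it is cheaper to encode information in the \emph{timing} of an error. An agent \emph{pulses} in a replay block by replacing the first nonzero bundle of its frame with $0$, in that block only. Such a bundle exists by the definition of a table. A pulse costs at most $m$ and never causes overshoot, so pulses cannot cancel.

A \emph{cycle} of a table of depth $s$ is a replay of blocks $1,\ldots,M_s$. Put
\[
s_0\triangleq\max\{\lceil\sqrt n\rceil,s_*\},\qquad s_{r+1}\triangleq\lfloor3s_r/2\rfloor,
\]
where $s_*\ge3$ is a sufficiently large integer depending only on $(m,\kappa,a)$.

In Algorithm~\ref{alg:long}, at depth $s$, the \emph{message} $(\hat d_i,\hat J_i)$ of agent $i$ consists of $d_i(\Omega)$ and $J_i\triangleq\nabla^2g_i(d_i(\Omega))^{-1}$, with entries rounded to multiples of $4^{-s}$. The entries of $d_i(\Omega)$ and $J_i$ are bounded by $\kappa$. So the message fits in $K_1$ words of $\lfloor s/2\rfloor$ bits, where $K_1$ depends only on $(m,\kappa)$.

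\begin{algorithm}
\caption{Algorithm of agent $i$ for all horizons}\label{alg:long}
Run Algorithm~\ref{alg:main} to the end of stage $s_0$.\\
Ranking: play a cycle, and pulse in one uniformly chosen block. Repeat until some cycle has $n$ blocks with nonzero error. Take the rank of the chosen block among these as the index $i$.\\
\For{epoch $r=0,1,2,\ldots$, with $s=s_r$}{
(a) Play a cycle. Its initial part is divided into $K_1n$ windows of $2^{\lfloor s/2\rfloor}$ blocks, with $K_1$ windows for each index. Send one word of the message in each window of index $i$, by the position of one pulse. Decode all messages from $z$.\\
(b) Solve $\sum_u(\hat d_u+\hat J_u\hat h)=C$ for $\hat h$. Set $\hat y_u\leftarrow\hat d_u+\hat J_u\hat h$ for all agents $u$, and $\Omega\leftarrow\Omega+\hat h$.\\
(c) Compute a new table, starting from the empty one. For $t=0,\ldots,s_{r+1}$, append the lexicographically first exact family with $|\bar x_u^t-(M_t\hat y_u-2A_u^{t-1})|\le a/8$ for all $u$.
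}
\end{algorithm}

Parts (b) and (c) are local computations on common data, and they use no time steps.

\begin{theorem}[Regulation, feasibility and optimality]\label{t:upper}
Let the profile be regular and let Assumption~\ref{as:n} hold. Algorithm~\ref{alg:long} is a well-defined aggregate protocol with the following properties, where $T\ge2$ is arbitrary.
\begin{enumerate}
\item[(i)] $\E W(T)\le K\Phi(n,T)$.
\item[(ii)] $\E\max_i|y_i(T)-y_i^*|\le K\ln n\ln T/T$.
\item[(iii)] The expected number of steps $k\le T$ with $z(k)\ne0$ is at most $K\ln T\ln(nT)$.
\item[(iv)] Almost surely, for all sufficiently large $k$, no capacity is exceeded and $\max_i|y_i(k)-y_i^*|\le K\ln k/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $s\ge s_0$ we have $n\le s^2$. So for large $s_*$, the windows fit in a cycle, and a ranking cycle fails with probability at most $n^2/M_{s_0}\le1/2$.

We claim that epoch $r$ starts with a table of depth $s=s_r$, and with $h\triangleq\Omega^*-\Omega$ satisfying $|h|\le2^{-s}$. For $r=0$, this follows from Theorem~\ref{t:log}. Assume it for some $r$. Then $|d_i(\Omega)-y_i^*|\le\kappa2^{-s}<a$, so $\nabla g_i(d_i(\Omega))=\Omega$. Since the Hessian is Lipschitz,
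\[
\big|h-\nabla^2g_i(d_i(\Omega))(y_i^*-d_i(\Omega))\big|\le K4^{-s}.
\]
Multiplying by $J_i$ and allowing for rounding gives
\begin{equation}\label{eq:newton}
|y_i^*-\hat d_i-\hat J_ih|\le K4^{-s}.
\end{equation}
The matrix $\hat J=\frac1n\sum_i\hat J_i$ is within $m4^{-s}$, in operator norm, of a symmetric matrix whose eigenvalues are at least $1/\kappa$. Hence it is invertible, with $\|\hat J^{-1}\|\le2\kappa$. Averaging \eqref{eq:newton} over $i$ gives $|\hat J(\hat h-h)|\le K4^{-s}$. Therefore
\[
|\hat h-h|\le K4^{-s},\qquad|\hat y_i-y_i^*|\le K4^{-s}.
\]
These constants do not depend on $s_*$. For large $s_*$, we thus have $|\hat h-h|\le2^{-s_{r+1}}$ and $M_{s_{r+1}}|\hat y_i-y_i^*|\le a/24$.

Since $\sum_i\hat y_i=C$, Lemma~\ref{l:ext} shows that the targets for each $t$ in (c) lie in $P_{a/2}$ and sum to $C$. The required family exists, because \textsc{Negotiate} would find one. By Lemma~\ref{l:ext} it extends the table. The claim follows.

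For (i), note that $s_0\le K\sqrt n$. If $T<2^{s_0}$, only Algorithm~\ref{alg:main} has run. In this range $\sqrt n\ln T\le K\Phi(n,T)$, so Theorem~\ref{t:log} applies.

Now let $T\ge2^{s_0}$, so that $\Phi(n,T)\ge n/2$. By the proof of Theorem~\ref{t:log}, the run of Algorithm~\ref{alg:main} has expected error at most $K\sqrt n\,s_0\le Kn$. Ranking has expected error at most $2mn$, and each epoch has error at most $K_1mn$. If epoch $r$ has begun by step $T$, then a cycle of depth $s_{r-1}$ (or $s_0$, if $r=0$) has been completed. Hence
\begin{equation}\label{eq:epochs}
(4/3)^r\sqrt n\le s_r\le\tfrac32\log_2T .
\end{equation}
So $r+1\le K\ln(1+\ln T/\sqrt n)$, which proves (i).

For (iii), Algorithm~\ref{alg:main} contributes at most $K\ln n\ln T$ steps in expectation. Pulses occur by step $T$ only if $\sqrt n\le\log_2T$. Their expected number is then at most $K\Phi(n,T)\le K\sqrt n\ln T\le K(\ln T)^2$.

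For (ii), consider $\max_i|\sum_{k\le T}(\xi_i(k)-y_i^*)|$. Algorithm~\ref{alg:main} contributes at most $K\ln T$, plus $\sqrt m$ for each step outside replay blocks. Each agent pulses at most $K_1$ times per cycle. So by Lemma~\ref{l:replay}, a complete or partial cycle of depth $s$ contributes at most $Ks$. The depths $s_r$ grow geometrically, so by \eqref{eq:epochs} all epochs together contribute at most $K\ln T$. Ranking uses at most two cycles in expectation, and it has begun only if $s_0\le\log_2T$. This proves (ii).

Almost surely, the run of Algorithm~\ref{alg:main} and the ranking both end. Their contribution to the sum then stays fixed, which gives the rate in (iv). All later errors are pulses, so no capacity is exceeded again.
\end{proof}

\begin{corollary}[Minimax regulation error]\label{c:minimax}
Fix $\beta\in(0,1)$ and a constant $B$ that is sufficiently large in terms of $(m,\kappa,a,\beta)$. Let $\theta\in P_{2a}$ and let Assumption~\ref{as:n} hold. Let $\mathcal P$ be the set of protocols with $\varepsilon(k)\le Bk^{-\beta}\ln n$ for all $k$. Then, for every $T\ge(11e^mB\ln n/a)^{2/\beta}$,
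\[
c\,\Phi(n,T)\le\inf_{\mathcal P}\ \sup_{g\text{ regular}}\E W(T)\le K\Phi(n,T),
\]
where $c>0$ depends only on $(m,a,\beta,B)$. The same bounds hold if $\mathcal P$ is restricted to aggregate protocols.
\end{corollary}
\begin{proof}
We have $\varepsilon(1)\le\sqrt m$ and $\ln k/k\le k^{-\beta}/(1-\beta)$. So Algorithm~\ref{alg:long} belongs to $\mathcal P$, and Theorem~\ref{t:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{t:lower}(ii) with $G=B\ln n$. Then $\lambda\le c'\sqrt n$ for some $c'\ge1$ depending only on $(m,a,\beta,B)$. By concavity, $\ln(1+x/c')\ge\ln(1+x)/c'$ for $x\ge0$.
\end{proof}

\begin{remark}[Privacy]
In the epochs of Algorithm~\ref{alg:long}, agents publish their demands and local price sensitivities under random indices, and each agent computes the whole table. If this is unacceptable, Algorithm~\ref{alg:main} can run forever, with total error $O(\sqrt n\ln T)$. We claim no formal privacy guarantee for either algorithm.
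\end{remark}

\section{Application to electric vehicle charging}
The example in \cite{Alam} has two kinds of charger, with capacities in the proportions $\theta=(1/3,5/12)$ to the number of cars. Take the menu $\A=\{0,\mathbf e_1,\mathbf e_2\}$, so that no car ever requests two chargers. The distance from $\theta$ to the boundary of $P$ is $1/(4\sqrt2)>1/6$, so we may take $a=1/12$. For sufficiently large fleets with these proportions and regular costs, Theorem~\ref{t:upper} and Corollary~\ref{c:minimax} apply to the corresponding problem \eqref{eq:opt}.

A station cannot serve more cars than it has chargers. Suppose that it counts all requests when it forms $z(k)$, and refuses excess requests by any rule. The agents run the algorithm on their requests. Refusals then occur only during Algorithm~\ref{alg:main}, outside replay blocks, and the accuracy proofs allow arbitrary bundles at those steps. So the convergence rates also hold for the service actually delivered. Capacity is never exceeded, and the number of idle charger periods up to step $T$ is at most $W(T)$.

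These are statements about orders of growth. Our constants, including $n_0$, are large, and we make no numerical claim for the fleet simulated in \cite{Alam}.

\section{Conclusion}
For smooth, strongly convex private costs with a uniformly interior optimum, polynomially fast convergence to the social optimum requires a worst-case total regulation error of order $n\ln(1+\ln T/\sqrt n)$, after an initial period. Aggregate feedback attains this order, for every $n\ge2$ with unrestricted bundles and for large $n$ otherwise. Observing individual agents can therefore improve the error by at most a constant factor.

Our protocol replaces the response rule of \cite{Alam}, so we do not address convergence of that rule under a time-varying signal. The protocol also uses exact counts, a known and fixed population, and cooperative agents. It remains to find the corresponding law under measurement noise, under drifting costs, and when optimal shares approach the boundary.

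\end{document}
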